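# On the limits of efficient estimation in convex parameter spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a convex parameter space can be if smooth functionals are to be estimated efficiently by any method. In the white noise model, and in every convex family of densities, metric entropy alone gives a lower bound. If the entropy index is $r>0$, a bounded functional that is strongly convex relative to Kullback–Leibler divergence cannot be estimated uniformly at rate $n^{-\gamma}$ with $\gamma>4/(4+r)$. We then consider compact convex spaces in the white noise model and in models with densities bounded away from zero and infinity. All functionals of Hölder smoothness $\omega>1$ in the Hilbert norm have uniformly efficient estimates if and only if the entropy is $o(\varepsilon^{-2(\omega-1)})$ and all quadratic forms have such estimates. The first condition alone decides when $\omega\le2$, and the second alone when $\omega\ge3$. In the white noise model, the second condition holds on every compact convex set of Rademacher type $p$ with entropy $o(\varepsilon^{-2p})$, and the exponent $2p$ is sharp. For sets of type 2 in that model, entropy and smoothness therefore settle the question completely.

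*Key words and phrases.* Efficiency, metric entropy, smooth functionals, minimax lower bounds, mutual information, Rademacher type.

## 1. Introduction

Suppose that $Y_1,\dots,Y_n$ are independent with common law $P_\theta$, where $\theta$ ranges over an infinite-dimensional set $\Theta$, and that a real functional $f(\theta)$ is to be estimated. Shen (1997) posed two questions about this problem. Does any estimate attain the Fisher information bound? Do the standard, sieve and penalized maximum likelihood estimates attain it?

Shen's theory addresses the second question through two indices, the smoothness $\omega$ of $f$ and the entropy index $r$ of $\Theta$. It requires the $\omega$th power of the error in estimating $\theta$ to be $o_p(n^{-1/2})$, and it locates a cutoff at $r=2$, beyond which maximum likelihood may fail. The present paper is about the first question.

For estimation of $\theta$ itself, entropy determines the best rate in great generality [Birgé (1983), Yang and Barron (1999)]. For functionals, the sharp results rely on finer structure. Bickel and Ritov (1988), Donoho and Nussbaum (1990), Birgé and Massart (1995), Laurent (1996) and Robins et al. (2009) found a transition corresponding to $r=4$ for Hölder classes and quadratically convex sets. Their lower bounds use a hypercube of orthogonal perturbations inside $\Theta$. Cai and Low (2005) found an earlier transition for sparse Besov bodies, using thresholding in a fixed basis.

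For general smooth functionals, Ibragimov, Nemirovskii and Khas'minskii (1986) and Nemirovski (2000) gave smoothness thresholds in terms of Kolmogorov widths. These are sharp for the worst set with given widths. Koltchinskii and Zhilova (2021) and Koltchinskii and Li (2023) developed counterparts for high-dimensional models. None of these results determines what is possible on an arbitrary given convex set, which need not contain a large hypercube or have good linear approximations.

We prove three results.

1. **The index 4 is a barrier for every convex space.** In the white noise model, and in any convex family of densities, a uniformly $n^{1/2}$-consistent estimate of one bounded, strongly convex functional forces the entropy to be $O(\varepsilon^{-4})$ (Theorem 2). Strong convexity is measured against Kullback–Leibler divergence.

2. **Entropy and quadratic forms are the only obstructions.** Consider a compact convex space in the white noise model or in a model with densities bounded above and below. All $\omega$-smooth functionals are efficiently estimable exactly when Shen's rate requirement, in its entropy form, holds and all quadratic forms are efficiently estimable (Theorem 3). Smoothness beyond $\omega=3$ does not change the answer.

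3. **Type controls the position of the cutoff.** In the white noise model, quadratic forms are efficiently estimable on every compact convex set of type $p\in[1,2]$ with entropy $o(\varepsilon^{-2p})$ (Theorem 4). No basis is assumed, and the exponent cannot be increased. The endpoints are Shen's value 2 and the value 4 of Bickel and Ritov.

The first result comes from a lower bound for goodness-of-fit testing. A relation of this form between testing and estimation was observed for several regular classes by Gerber and Polyanskiy (2024), and was proved for orthosymmetric convex sets in Gaussian noise by Jia and Polyanskiy (2025). We obtain it for all convex sets by using a *posterior* distribution as the unfavorable prior. That conditioning on some observations makes further observations nearly independent is an idea from Montanari (2008), Raghavendra and Tan (2012) and Eldan (2020).

The third result uses a random walk with steps in $\Theta$. Slow growth of its entropy makes its law nearly invariant under one more step, as in Kaimanovich and Vershik (1983). We turn this into an estimate of $\theta$ with very small bias, and combine two copies of it in the manner of Newey and Robins (2018). The Taylor expansion and the bump functionals in the proof of the second result are classical devices; see Nemirovski (2000).

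Section 2 defines the models and indices, and Section 3 gives examples. Sections 4 and 5 contain the lower bounds and the results on efficiency. Section 6 discusses their scope. The examples are verified in Section 7, and the theorems are proved in Section 8.

## 2. Models and indices

### 2.1. Models

The set $\Theta$ is always convex. We write $K$ for Kullback–Leibler divergence and put $K(\theta,\theta')=K(P_\theta,P_{\theta'})$. Tests and estimates may be randomized, and all functionals are assumed measurable.

**Model I (white noise).** The set $\Theta$ is compact in a separable Hilbert space $\mathbb H$. We observe $Y_i(v)=\langle\theta,v\rangle+W_i(v)$, $v\in\mathbb H$, where the $W_i$ are independent isonormal Gaussian processes. Here $K(\theta,\theta')=\|\theta-\theta'\|^2/2$.

**Model II (densities).** The set $\Theta$ consists of probability densities with respect to a measure $\mu$, and $Y_i$ has density $\theta$. Nothing beyond convexity is assumed.

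**Model II$_b$ (bounded densities).** This is Model II when $\mu$ is a probability measure, $\Theta$ is compact in $\mathbb H=L_2(\mu)$, and its members are uniformly bounded away from zero and infinity. We put $Y_i(v)=v(Y_i)$.

In Models I and II$_b$, the variable $Y_i(v)$ has mean $\langle\theta,v\rangle$ and variance at most $C\|v\|^2$, and $K(\theta,\theta')\le C\|\theta-\theta'\|^2$. Set
$$
\bar Y_n(v)=n^{-1}\sum_{i=1}^nY_i(v),\qquad Z_n(v)=\bar Y_n(v)-\langle\theta,v\rangle .
$$

### 2.2. Indices

For $\Theta_0\subset\Theta$, let $H(\varepsilon,\Theta_0)$ be the logarithm of the largest number of points of $\Theta_0$ at mutual distances exceeding $\varepsilon$. Write $H(\varepsilon)=H(\varepsilon,\Theta)$. We use norm distance in Model I and Hellinger distance $\|\theta^{1/2}-\theta'^{1/2}\|_2$ in Model II. In Model II$_b$ the Hellinger and norm distances are equivalent, so either may be used in statements about orders. The *entropy index* of $\Theta_0$ is
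$$
r=\limsup_{\varepsilon\to0}\frac{\log H(\varepsilon,\Theta_0)}{\log(1/\varepsilon)} .
$$

For $\omega>1$, put $m=\lceil\omega\rceil-1$. A functional belongs to $C^\omega$ if, on an open ball of $\mathbb H$ containing $\Theta$, it has $m$ bounded Fréchet derivatives and the last is Hölder continuous of order $\omega-m$ in operator norm. For $\omega\le2$ this gives the remainder bound in Shen's definition of smoothness. For $\omega>2$ our class also allows a nonzero second derivative.

In Model I, let $B=\Theta-\Theta$ and $\|x\|_B=\inf\{t>0:x\in tB\}$. We say that $\Theta$ has *type* $p\in[1,2]$ if, for some $\tau<\infty$,
$$
\mathrm E\Big\|\sum_{l=1}^j\sigma_lx_l\Big\|_B^2\le\tau^2j^{2/p}\qquad\text{for all }j\text{ and all }x_1,\dots,x_j\in B, \tag{2.1}
$$
where the $\sigma_l$ are independent random signs. Every $\Theta$ has type 1. A linear image of the unit ball of a Banach space of Rademacher type $p$ has type $p$. Recall that $L_q$ has type $\min(q,2)$ for $1\le q<\infty$ [Ledoux and Talagrand (1991), Chapter 9].

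### 2.3. Rates and efficiency

An estimate $T_n$ has *uniform rate* $\rho_n$ if $(T_n-f(\theta))/\rho_n$ is bounded in $P_\theta$-probability, uniformly over $\Theta$. In Models I and II$_b$, we call $T_n$ *efficient* if
$$
T_n=f(\theta)+Z_n(\nabla f(\theta))+o_p(n^{-1/2})\quad\text{uniformly over }\Theta. \tag{2.2}
$$
At every point where the tangent space is full, (2.2) is the usual expansion characterizing regular estimates that attain the Fisher bound. The proofs use only (2.2).

## 3. Examples and their conclusions

**Example 1 (Shannon entropy).** In Model II, let $f(\theta)=\int\theta\log\theta\,d\mu$. Shen (1997, Example 5) treated this functional on smooth classes with $r<2$.

**Proposition 1.** *Let $\Theta$ be any convex family of densities on which $f$ is bounded, with index $r\in(0,\infty]$. No estimate of $f$ has uniform rate $n^{-\gamma}$ with $\gamma>4/(4+r)$. If some estimate has uniform rate $n^{-1/2}$, then $H(\varepsilon)=O(\varepsilon^{-4})$.*

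**Example 2 (Regression and conditional covariance).** Let $X$ have a known law $P$ on an arbitrary space. Let $\mathcal F$ be a convex class of functions with values in $[1/4,3/4]$ and $L_2(P)$ entropy index $r>0$.

(a) We observe $(X,Y)$, with $Y$ binary and $\eta=\mathrm E(Y|X)\in\mathcal F$. The target is $\int\eta^2dP$.

(b) We observe $(X,Y,Z)$, with $Y$ and $Z$ binary. The only restriction is that $\mathrm E(Y|X)$ and $\mathrm E(Z|X)$ belong to $\mathcal F$. The target is $\mathrm E\operatorname{Cov}(Y,Z|X)$, the numerator of the partially linear regression coefficient.

**Proposition 2.** *In neither problem does an estimate have uniform rate $n^{-\gamma}$ with $\gamma>4/(4+r)$.*

**Example 3 (Superpositions).** In Model I, let $\Theta=\{Uw:\|w\|_{L_q(\nu)}\le1\}$, where $1<q<\infty$ and $U:L_q(\nu)\to\mathbb H$ is a compact operator. For instance, $Uw=\int g(\cdot,z)w(z)\,d\nu(z)$ may superpose the elements of an overcomplete dictionary.

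**Proposition 3.** *If $H(\varepsilon)=o(\varepsilon^{-2\min(q,2)})$, every $f\in C^3$ has an efficient estimate. For $q\ge2$, this entropy condition is also necessary, even for the single functional $\|\theta\|^2$.*

**Example 4 (Equal entropy, different answers).** In Model I with $\mathbb H=\ell_2$, let $1<p\le2$ and
$$
\Theta_p=\Big\{\theta:\sum_i i^{(p-1)/2}|\theta_i|^p\le1\Big\},\qquad
\mathcal E_p=\Big\{\theta:\sum_i i^{1/p}\theta_i^2\le1\Big\}.
$$

**Proposition 4.** *Both sets have entropy of exact order $\varepsilon^{-2p}$. The set $\Theta_p$ has type $p$, and $\|\theta\|^2$ has no efficient estimate on it. If $p<2$, every $f\in C^3$ has an efficient estimate on $\mathcal E_p$.*

## 4. General theory on lower bounds

In this section the model is I or II, and $\Theta_0$ is any subset of $\Theta$. All priors have finite support. The mean $\bar\theta$ of a prior belongs to $\Theta$ by convexity.

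**Theorem 1 (Testing).** *Let $\Delta:\Theta_0\times\Theta\to\mathbb R$ be measurable and bounded above, and suppose that*
$$
\mathrm E\,\Delta(\theta,\bar\theta)\ge\mathrm E\,K(\theta,\bar\theta) \tag{4.1}
$$
*for every prior on $\Theta_0$. Let $a>0$ and $0<\gamma<1$. Suppose that, for every $n\ge n_0$ and every $\theta'\in\Theta$, there is a test based on $n$ observations of $\theta'$ against*
$$
\{\theta\in\Theta_0:\Delta(\theta,\theta')>an^{-\gamma}\}
$$
*with both error probabilities at most $1/4$. Then*
$$
\limsup_{\varepsilon\to0}\varepsilon^{4(1-\gamma)/\gamma}H(\varepsilon,\Theta_0)\le C_\gamma a^{2/\gamma}, \tag{4.2}
$$
*where $C_\gamma$ depends only on $\gamma$.*

An estimate of a functional supplies such tests if the functional is curved.

**Condition A (Curvature).** The functional $f$ is bounded on $\Theta$, and there is $\kappa>0$ such that, for every prior on $\Theta_0$,
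$$
\mathrm Ef(\theta)-f(\bar\theta)\ge\kappa\,\mathrm EK(\theta,\bar\theta).
$$

In Models I and II$_b$, this holds with $\Theta_0=\Theta$ for every bounded functional that is strongly convex in the norm, and in particular for $\|\theta\|^2$.

**Theorem 2 (Lower bound).** *Assume Condition A. Suppose that, for some $a>0$ and $0<\gamma<1$,*
$$
\sup_{\theta\in\Theta}P_\theta\big(|T_n-f(\theta)|>an^{-\gamma}\big)\le1/4
$$
*for all large $n$. Then (4.2) holds with $2a/\kappa$ in place of $a$. In particular, if $\Theta_0$ has index $r\in(0,\infty]$, no estimate has uniform rate $n^{-\gamma}$ with $\gamma>4/(4+r)$.*

On compact spaces, giving up uniformity does not help.

**Corollary 1.** *In Model I or II$_b$, let $f$ be continuous and satisfy Condition A with $\Theta_0=\Theta$, and let $0<\gamma<1$. If $T_n-f(\theta)=O_p(n^{-\gamma})$ at each fixed $\theta\in\Theta$, then $H(\varepsilon)=O(\varepsilon^{-4(1-\gamma)/\gamma})$.*

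## 5. Efficiency

### 5.1. A necessary and sufficient condition

**Condition B (Compensation).** $H(\varepsilon)=o(\varepsilon^{-2(\omega-1)})$ as $\varepsilon\to0$.

**Condition C (Quadratic forms).** For every bounded self-adjoint operator $A$, the functional $q_A(\theta)=\langle A\theta,\theta\rangle$ has an efficient estimate.

Under Condition B, a sieve estimate satisfies $\|\tilde\theta_n-\theta\|^\omega=o_p(n^{-1/2})$; see Lemma 2. Thus Condition B is the entropy form of Shen's rate requirement.

**Theorem 3 (Characterization).** *Consider Model I or II$_b$, and let $\omega>1$.*

(i) *Every $f\in C^\omega$ has an efficient estimate if and only if Conditions B and C hold.*

(ii) *If $\omega\le2$, Condition B implies Condition C.*

(iii) *If $\|\theta\|^2$ has an efficient estimate, then $H(\varepsilon)=o(\varepsilon^{-4})$. Hence Condition C implies Condition B when $\omega\ge3$.*

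No regularity of the function $H$ is assumed, and the boundary cases are included.

### 5.2. Quadratic forms and type

**Theorem 4 (Attainment).** *In Model I, let $\Theta$ have type $p\in[1,2]$.*

(i) *If $H(\varepsilon)=o(\varepsilon^{-2p})$, Condition C holds.*

(ii) *If $H(\varepsilon)=O(\varepsilon^{-r})$ with $0<r<\infty$, every $q_A$ can be estimated at uniform rate*
$$
n^{-1/2}+n^{s-1},\qquad s=\frac1{2+4/r-2/p}.
$$

By Proposition 4, $o$ cannot be replaced by $O$ in (i) when $p>1$. Letting $p\downarrow1$ in that proposition shows that the exponent is also sharp for type 1. The rate in (ii) is the one found by Cai and Low (2005) for the squared norm on Besov bodies.

Theorems 2–4 immediately give the following.

**Corollary 2.** *In Model I, let $\Theta$ have type $p$.*

(i) *If $1<\omega\le p+1$, every $f\in C^\omega$ has an efficient estimate if and only if Condition B holds.*

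(ii) *If $p=2$ and $\omega>1$, every $f\in C^\omega$ has an efficient estimate if and only if*
$$
H(\varepsilon)=o\big(\varepsilon^{-\min\{2(\omega-1),\,4\}}\big).
$$

(iii) *If $p=2$ and $H(\varepsilon)\asymp\varepsilon^{-r}$ with $r\ge4$, then $\|\theta\|^2$ can be estimated at uniform rate $n^{-4/(4+r)}$, and at no uniform rate of smaller order.*

## 6. Discussion

An entropy bound of order $\varepsilon^{-r}$ permits estimation of $\theta$ at rate $n^{-1/(2+r)}$. The familiar sufficient condition for efficiency asks for a rate faster than $n^{-1/4}$. Theorem 3 supplies a necessary counterpart: if $\|\theta\|^2$ is efficiently estimable, then $\theta$ itself is estimable faster than $n^{-1/6}$. This is exactly what makes a cubic remainder negligible, and it explains why polynomials of higher degree add no further obstruction.

Convexity and curvature are both needed in the lower bound. On a subset of a sphere, $\|\theta\|^2$ is constant, whatever the entropy. Continuous linear functionals in Models I and II$_b$ satisfy (2.2) on every $\Theta$, in line with Shen's positive result for a linear functional when $r\ge2$.

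Some questions are not settled here. For a set of type $p<2$ with index between $2p$ and 4, Condition C must still be checked by other means. Theorem 4 is proved only for Gaussian noise. The positive results require smoothness in the Hilbert norm, so they do not cover general integral functionals such as that of Example 1. Finally, the estimates use knowledge of $\Theta$, and we make no claim about their computational cost.

## 7. Applications

**Example 1 (continued).** For every prior,
$$
\mathrm E\int\theta\log\theta-\int\bar\theta\log\bar\theta=\mathrm EK(\theta,\bar\theta).
$$
Condition A holds with $\kappa=1$, and Proposition 1 follows from Theorem 2.

**Example 2 (continued).** Both models are convex families of densities. For means $u,v\in[1/4,3/4]$, the Bernoulli divergence is at most $(16/3)(u-v)^2$, and the Hellinger distance is comparable to $|u-v|$.

In (a), the left-hand side of Condition A equals $\mathrm E\|\eta-\bar\eta\|^2$. We may therefore take $\Theta_0=\Theta$ and $\kappa=3/16$.

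In (b), let $\theta_\eta$ be the law under which $Y$ and $Z$ are conditionally independent with common mean $\eta$. Take $\Theta_0=\{\theta_\eta:\eta\in\mathcal F\}$, which has index $r$, and $f=-\mathrm E\operatorname{Cov}(Y,Z|X)$. Then $f=0$ on $\Theta_0$, while $f(\bar\theta)=-\mathrm E\|\eta-\bar\eta\|^2$. Since the mean density minimizes the expected divergence,
$$
\mathrm EK(\theta_\eta,\bar\theta)\le\mathrm EK(\theta_\eta,\theta_{\bar\eta})\le\tfrac{32}3\,\mathrm E\|\eta-\bar\eta\|^2 .
$$
Theorem 2 applies in both cases.

**Example 3 (continued).** The set is compact and convex, and has type $\min(q,2)$. Apply Theorems 3 and 4.

**Example 4 (continued).** For $1\le q\le2$ and $\beta>0$, the image in $\ell_2$ of the unit ball of $\ell_q$ under $(x_i)\mapsto(i^{-\beta}x_i)$ has entropy of order $\varepsilon^{-1/(\beta+1/q-1/2)}$ [Carl (1981), Kühn (2005)]. This gives both entropy statements. The set $\Theta_p$ has type $p$ and $\mathcal E_p$ has type 2, so the assertion about $\mathcal E_p$ follows from Theorems 3 and 4.

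For $\Theta_p$, put $k=\lfloor n^{1/2}/2\rfloor$ and form $k$ disjoint groups of size $4k$ among the first $n$ coordinates. In each group, independently, set one uniformly chosen coordinate equal to $n^{-1/2}$. Set all other coordinates to zero. The resulting $\theta$ belongs to $\Theta_p$, and $\|\theta\|^2=k/n>n^{-1/2}/3$ for large $n$.

With $\theta'$ an independent copy, the $\chi^2$ divergence of the mixture from $P_0^n$ is
$$
\mathrm Ee^{n\langle\theta,\theta'\rangle}-1=\Big(1+\frac{e-1}{4k}\Big)^k-1<1 .
$$
The total variation distance is therefore less than $1/2$, so no test has both errors at most $1/4$. An efficient estimate of $\|\theta\|^2$ would give such a test by (8.4) below.

## 8. Technical proofs

Fix a finitely supported prior on $\Theta_0$. Let $m_N$ be the posterior mean after $N$ observations, and put
$$
R_N=\mathrm EK(\theta,m_N),\qquad I_N=I(\theta;Y_1,\dots,Y_N),
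$$
where $I$ denotes mutual information. Let $Q_{N,t}$ be the conditional law of the next $t$ observations given the first $N$.

**Lemma 1.** *In Models I and II, $R_{N+1}\le I_{N+1}-I_N\le R_N$, and*
$$
\mathrm EK(Q_{N,t},P_{m_N}^t)\le t(R_N-R_{N+t}). \tag{8.1}
$$

**Proof.** In Model II, $m_N$ is the predictive density, so $I_{N+1}-I_N=R_N$. The posterior mean minimizes the posterior expectation of $K(\theta,\cdot)$, so $R_{N+1}\le R_N$.

In Model I, let $R_u$ be half the Bayes squared error given $\theta+u^{-1/2}W$, for real $u>0$. This function is nonincreasing, and $I_N=\int_0^NR_u\,du$ [Guo, Shamai and Verdú (2005)]. The first assertion follows.

In both models, splitting the log-likelihood ratio at $Q_{N,t}$ gives
$$
tR_N=\mathrm EK(P_\theta^t,P_{m_N}^t)=(I_{N+t}-I_N)+\mathrm EK(Q_{N,t},P_{m_N}^t).
$$
Since $I_{N+t}-I_N\ge tR_{N+t}$, we obtain (8.1). □

**Proof of Theorem 1.** The idea is that the posterior mixture can be distinguished from its mean only if $R_N$ is decreasing quickly. Good tests thus force every prior to be learned quickly.

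Let $b\ge1$ be an upper bound for $\Delta$, so that $R_0\le b$. Constants $C,C_1$ depend only on $\gamma$. Terms written $O(1)$ may also depend on $a,b,n_0$, but not on the prior.

*Step 1: a recursion.* Fix $N\ge0$ and an integer $t\ge n_0$. Put
$$
L=\lfloor\log_2(t/n_0)\rfloor,\qquad u_l=a(2^{-l}t)^{-\gamma},\qquad d=R_N-R_{N+16t}.
$$
Condition on the first $N$ observations. For $0\le l\le L$, let $\pi_l$ be the posterior probability that $\Delta(\theta,m_N)>u_l$.

Apply the assumed test of $m_N$ to $8(l+1)$ independent blocks of size $\lceil2^{-l}t\rceil$, and take a majority vote. By Hoeffding's inequality, the resulting test $\phi$ has both errors at most $e^{-(l+1)}$. It uses
$$
n_l\le16(l+1)2^{-l}t\le16t
$$
observations.

For any laws $Q,P$ and $0\le\phi\le1$, the variational formula for divergence gives
$$
Q\phi\le K(Q,P)+\log Pe^\phi\le K(Q,P)+2P\phi .
$$
Take $Q=Q_{N,n_l}$ and $P=P_{m_N}^{n_l}$. Since $Q\phi\ge\pi_l/2$, Lemma 1 yields
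$$
\mathrm E\pi_l\le2n_ld+4e^{-(l+1)}\le32(l+1)2^{-l}(1+td).
$$
Applying (4.1) to the posterior, we also have
$$
R_N\le\mathrm E\Delta(\theta,m_N)\le u_0+\sum_{l<L}u_{l+1}\mathrm E\pi_l+b\,\mathrm E\pi_L .
$$
The series $\sum(l+1)2^{-l(1-\gamma)}$ converges, and $b(L+1)2^{-L}=o(t^{-\gamma})$. Hence there is an integer $t_0$, independent of $N$ and the prior, such that
$$
R_N\le C_1at^{-\gamma}\{1+t(R_N-R_{N+16t})\},\qquad t\ge t_0. \tag{8.2}
$$

*Step 2: a bound on information.* Put $t_i=2^it_0$ and $v_i=C_1at_i^{-\gamma}$. Enlarge $t_0$ so that $v_0t_0\ge1$. By (8.2), whenever $R_N>2v_i$, another $16t_i$ observations reduce $R_N$ by at least $1/t_i$. Define
$$
N_0=16t_0\lceil bt_0\rceil,\qquad N_i=N_{i-1}+16t_i\lceil2v_it_i\rceil .
$$
Because $v_{i-1}\le2v_i$, induction gives $R_{N_i}\le2v_i$. Moreover, $32v_it_i^2\le N_i-N_{i-1}\le48v_it_i^2$. Thus, for $i\ge1$, we have $N_i\ge32C_1at_i^{2-\gamma}$ and
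$$
I_{N_i}\le bN_0+\sum_{k=1}^i4v_k(N_k-N_{k-1})\le O(1)+Ca^2t_i^{2-2\gamma}.
$$
Given $N$, take the least $i$ with $N_i\ge N$. Monotonicity of $I_N$ then gives
$$
I_N\le O(1)+C(aN^{1-\gamma})^{2/(2-\gamma)}. \tag{8.3}
$$

*Step 3: entropy.* Let $\varepsilon\le1$, and take the uniform prior on $M$ points of $\Theta_0$ at mutual distances exceeding $\varepsilon$. In both models, the Hellinger affinity between two of the corresponding laws is at most $e^{-\varepsilon^2/8}$.

Put $x=1+\log M$ and $N=\lceil8x/\varepsilon^2\rceil$. Maximum likelihood over the $M$ points errs with probability at most $Me^{-N\varepsilon^2/8}<1/2$. Fano's inequality gives $I_N\ge\frac12\log M-\log2$. By (8.3),
$$
x\le O(1)+C\{a(x/\varepsilon^2)^{1-\gamma}\}^{2/(2-\gamma)}.
$$
The power of $x$ on the right is less than one. Solving gives $x\le O(1)+Ca^{2/\gamma}\varepsilon^{-4(1-\gamma)/\gamma}$. □

**Proof of Theorem 2.** Take $\Delta(\theta,\theta')=(f(\theta)-f(\theta'))/\kappa$, and reject $\theta'$ when $T_n>f(\theta')+an^{-\gamma}$. This test has both errors at most $1/4$ against $\Delta>2an^{-\gamma}/\kappa$, so Theorem 1 applies. For the last assertion we may assume $\gamma<1$, and then $r\le4(1-\gamma)/\gamma$ is equivalent to $\gamma\le4/(4+r)$. □

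**Proof of Corollary 1.** The sets
$$
\{\theta\in\Theta:P_\theta(|T_n-f(\theta)|>kn^{-\gamma})\le1/4\text{ for all }n\},\qquad k=1,2,\dots,
$$
cover $\Theta$. They are closed, since $f$ is continuous and $\theta\mapsto P_\theta^n$ is continuous in total variation. By Baire's theorem, one contains a nonempty relatively open set. It therefore contains $\theta_*+\lambda(\Theta-\theta_*)$ for some $\theta_*\in\Theta$ and $\lambda>0$. Apply Theorem 2 to this convex set, whose norm entropy is $H(\varepsilon/\lambda)$. □

From now on entropy is computed in the Hilbert norm, and stochastic orders are uniform over $\Theta$. We use the following elementary fact twice. If $\rho_n=o(n^{-c})$ with $c>0$, there are integers $n'\to\infty$ with $n'=o(n)$ and $\rho_{n'}=o(n^{-c})$. Omitting $o(n)$ observations changes $Z_n(v)$ by $o_p(n^{-1/2})$ for bounded $\|v\|$.

**Lemma 2.** *In Model I or II$_b$, Condition B implies that there is an estimate $\tilde\theta_n$, with values in a finite subset of $\Theta$, such that $\|\tilde\theta_n-\theta\|=O_p(\varepsilon_n)$ for some $\varepsilon_n=o(n^{-1/(2\omega)})$.*

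**Proof.** Condition B allows us to choose such an $\varepsilon_n$ with $H(\varepsilon_n)\le n\varepsilon_n^2\to\infty$. Maximize $2\bar Y_n(t)-\|t\|^2$ over a maximal $\varepsilon_n$-separated set, and let $t_0$ be its point nearest to $\theta$.

A point $t$ at distance $u\ge2\varepsilon_n$ from $\theta$ can be selected only if $2Z_n(t-t_0)\ge3u^2/4$. This has probability at most $e^{-cnu^2}$, by the Gaussian tail bound or Bernstein's inequality. A union bound over points with $u\ge C\varepsilon_n$, for large $C$, completes the proof. □

**Proof of Theorem 3.** *Part (iii).* Let $T_n$ be efficient for $\|\theta\|^2$. For $\theta'\in\Theta$,
$$
T_n-2\bar Y_n(\theta')+\|\theta'\|^2=\|\theta-\theta'\|^2+2Z_n(\theta-\theta')+o_p(n^{-1/2}), \tag{8.4}
$$
where the remainder does not depend on $\theta'$.

Fix $a>0$, and reject $\theta'$ when the left-hand side exceeds $an^{-1/2}/2$. The variance of $Z_n(\theta-\theta')$ is at most $C\|\theta-\theta'\|^2/n$. By Chebyshev's inequality, both errors against $\|\theta-\theta'\|^2>an^{-1/2}$ tend to zero, uniformly in $\theta'$. Apply Theorem 1 with $\gamma=1/2$ and $\Delta=C\|\theta-\theta'\|^2$. We get $\limsup\varepsilon^4H(\varepsilon)\le C'a^4$. Now let $a\to0$.

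*Sufficiency in (i), and part (ii).* We first show that Condition C holds uniformly on compact sets of operators. Define
$$
L_n(A)=\inf_T\sup_{\theta\in\Theta}\mathrm E_\theta\min\{1,\ n^{1/2}|T-q_A(\theta)-Z_n(2A\theta)|\}.
$$
This function is even and subadditive. It is continuous in operator norm, because $L_n(A)\le Cn^{1/2}\|A\|$. Condition C says that $L_n(A)\to0$ for every $A$.

Fix $\delta>0$. By Baire's theorem, for some $k$ the closed set $\{A:\sup_{n\ge k}L_n(A)\le\delta\}$ contains a ball. By subadditivity, $L_n\le2\delta$ on a fixed ball about zero for all $n\ge k$. Covering a compact set by finitely many translates of this ball shows that $L_n\to0$ uniformly on it.

By (iii), it suffices to treat $\omega\le3$. For $t\in\Theta$, let $f_t$ be the Taylor polynomial of $f$ at $t$, of degree 1 if $\omega\le2$ and degree 2 otherwise. Then
$$
|f(\theta)-f_t(\theta)|\le C\|\theta-t\|^\omega,\qquad
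\|\nabla f(\theta)-\nabla f_t(\theta)\|\le C\|\theta-t\|^{\omega-1}. \tag{8.5}
$$
Affine functionals are estimated through $\bar Y_n$ with no remainder in (2.2). When $\omega>2$, the Hessians $\{\nabla^2f(t):t\in\Theta\}$ form a compact set. Hence the $f_t$ have estimates satisfying (2.2) uniformly in $t$.

Compute $\tilde\theta$ from Lemma 2 on $n'=o(n)$ observations, with $n'$ chosen so that $\|\tilde\theta-\theta\|^\omega=o_p(n^{-1/2})$. Estimate $f_{\tilde\theta}$ from the remaining observations. Conditioning on $\tilde\theta$ and using (8.5) gives (2.2) for $f$.

When $\omega\le2$, this argument did not use Condition C. Applying it to $f=q_A$ proves (ii).

*Necessity in (i).* Condition C is necessary because $q_A\in C^\omega$. Suppose that Condition B fails, and put $\beta=2(\omega-1)$.

Let $H_{\rm loc}(\varepsilon)$ be the largest value of $H(\varepsilon,\cdot)$ over intersections of $\Theta$ with closed balls of radius $2\varepsilon$ centered in $\Theta$. Since $H(\varepsilon)\le H(2\varepsilon)+H_{\rm loc}(\varepsilon)$, the function $H_{\rm loc}$ is not $o(\varepsilon^{-\beta})$. There are therefore $\varepsilon_k\to0$ and $\varepsilon_k$-separated sets $F_k\subset\Theta$, within distance $2\varepsilon_k$ of points $c_k\in\Theta$, with $\log|F_k|\ge c\varepsilon_k^{-\beta}$.

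We move these sets apart. Fix distinct $z,z'\in\Theta$. By compactness, we may pass to a subsequence with
$$
\|c_k-c_\infty\|+\varepsilon_k\le2^{-k}\|z'-z\|/100 .
$$
Set $G_k=\frac12\{F_k+z+2^{-k}(z'-z)\}\subset\Theta$. The balls of radius $\delta_k=\varepsilon_k/4$ about the points of $G_k$, $k\ge1$, are then all disjoint.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 near zero and to 0 on $[1,\infty)$. For signs $\sigma_t$, define
$$
f(\theta)=\sum_k\sum_{t\in G_k}\sigma_t\,\delta_k^\omega\,\chi(\|\theta-t\|^2/\delta_k^2).
$$
The $i$th derivative of a summand is $O(\delta_k^{\omega-i})$. The series thus converges uniformly together with its first $\lceil\omega\rceil-1$ derivatives. The summands have bounded Hölder constants, and at most two contribute to any increment. Hence $f\in C^\omega$. At $t\in G_k$ we have $f(t)=\sigma_t\delta_k^\omega$ and $\nabla f(t)=0$.

Take the uniform prior on $G_k$ and $n_k=\lfloor c'\varepsilon_k^{-2\omega}\rfloor$ observations. For small fixed $c'$, the mutual information is at most $Cn_k\varepsilon_k^2\le\frac1{10}\log|G_k|$. If $w_t$ are the posterior weights, Fano's inequality gives $\mathrm E\max_tw_t\le1/9$ for large $k$. With independent random signs,
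$$
\mathrm E\Big|\sum_{t\in G_k}\sigma_tw_t\Big|\le\Big(\mathrm E\sum_tw_t^2\Big)^{1/2}\le\frac13 .
$$
We can therefore fix the signs on each $G_k$ so that every guess of $\sigma_\theta$ has Bayes error at least $1/3$.

On the other hand, $\delta_k^\omega\asymp n_k^{-1/2}$ and $\nabla f=0$ on $G_k$. The sign of an efficient estimate would thus equal $\sigma_\theta$ with probability tending to one. This $f$ has no efficient estimate. □

For Theorem 4 we need two identities. Let $\Pi$ be a finitely supported law on a Euclidean space, let $S\sim\Pi$, and let $W$ be an independent standard normal vector. Write $Q_\Pi^t$ for the law of $S+t^{-1/2}W$, and $m_\Pi^t(y)$ for the posterior mean of $S$ given that this vector equals $y$. Then
$$
I(S;S+n^{-1/2}W)=\frac12\int_0^n\mathrm E\|m_\Pi^t(S+t^{-1/2}W)-S\|^2dt, \tag{8.6}
$$
and, for a second finitely supported law $\Pi'$,
$$
K(Q_\Pi^n,Q_{\Pi'}^n)=\frac12\int_0^n\!\!\int\|m_\Pi^t-m_{\Pi'}^t\|^2\,dQ_\Pi^t\,dt . \tag{8.7}
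$$
See Guo, Shamai and Verdú (2005) and Verdú (2010). Both follow from Girsanov's formula for Brownian motion with drift $S$: in its own filtration this process has the posterior mean as drift, and its endpoint is sufficient.

The next lemma gives an estimate whose error has two parts. One is small in every fixed direction, and the other is small in norm.

**Lemma 3.** *In Model I, assume (2.1). For integers $n,J\ge1$, put*
$$
D=D(n,J)=1+\log(J+1)+\inf_{\eta>0}\{2H(\eta)+2(\tau+1)^2nJ^{2/p}\eta^2\}.
$$
*For every finite $F\subset\Theta$, there is an estimate $\hat\theta$ based on $n$ observations such that, under each $\theta\in F$, we can write $\hat\theta-\theta=e_0+e_1$ with*
$$
\mathrm E\langle e_0,v\rangle^2\le\frac{2\|v\|^2}n\quad(v\in\mathbb H),\qquad
\mathrm E\|e_0\|^2\le\frac{4D}n,\qquad
\mathrm E\|e_1\|^2\le\frac{4(D/J+1)}n. \tag{8.8}
$$

**Proof.** After a translation we may assume $0\in\Theta$, so that $F\subset B$. We work in the linear span of $F$.

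*Step 1: a random walk.* Fix a probability $\pi$ on $F$. Let $h_l=\sigma_lx_l$, where the $x_l\sim\pi$ and the signs $\sigma_l$ are all independent. Put $S_j=h_1+\dots+h_j$, with law $\Pi_j$, and
$$
i_j=I(S_j;S_j+n^{-1/2}W).
$$
We claim that $i_j\le D$ for $j\le J$.

The integer $G=\lceil\|S_j\|_B\rceil$ lies between 0 and $J$, and (2.1) gives $\mathrm EG^2\le(\tau+1)^2J^{2/p}$. The set $B$ has a $2\eta$-net with at most $e^{2H(\eta)}$ points. Dilating this net by $G$, we obtain a function $\hat S$ of $S_j$ which takes at most $(J+1)e^{2H(\eta)}$ values and satisfies $\|S_j-\hat S\|\le2G\eta$.

The information carried by $\hat S$ is at most the logarithm of its number of values. The conditional information given $\hat S$ is at most $(n/2)\mathrm E\|S_j-\hat S\|^2$. Adding these bounds proves the claim.

*Step 2: approximate invariance.* Write $\Pi+h$ for the translate of $\Pi$ by $h$, and set
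$$
k_{\Pi,\Pi'}(h)=K(Q^n_{\Pi+h},Q^n_{\Pi'}).
$$
The chain rule for information gives
$$
i_{j+1}-i_j=I(h_{j+1};S_{j+1}+n^{-1/2}W)=\mathrm E\,k_{\Pi_j,\Pi_{j+1}}(h_{j+1}).
$$
The laws $\Pi_j$ are symmetric, so $k_{\Pi_j,\Pi_{j+1}}$ is even and the last expectation equals $\int k_{\Pi_j,\Pi_{j+1}}\,d\pi$. Since $i_0=0$ and $i_J\le D$, it is at most $D/J$ for some $j<J$.

Call a pair $(\Pi,\Pi')$ of finitely supported laws admissible if the information in (8.6) is at most $D$. We have shown that, for every $\pi$, some admissible pair has $\int k_{\Pi,\Pi'}\,d\pi\le D/J$.

Consequently, the convex hull in $\mathbb R^F$ of the vectors $(k_{\Pi,\Pi'}(\theta))_{\theta\in F}$, over admissible pairs, meets the set where all coordinates are below $D/J+1$. Otherwise a separating hyperplane would give a $\pi$ contradicting the preceding paragraph. There is thus a random admissible pair, taking finitely many values, with
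$$
\mathrm E\,k_{\Pi,\Pi'}(\theta)\le D/J+1\qquad\text{for every }\theta\in F. \tag{8.9}
$$

*Step 3: the estimate.* Independently of the data, draw this pair, then $S\sim\Pi$, and an independent $t$ uniform on $[n/2,n]$. Add Gaussian noise to the sample mean to obtain $Y=\theta+t^{-1/2}W$. Define
$$
\hat\theta=m^t_{\Pi'}(Y+S)-S .
$$
Since $m^t_{\Pi+\theta}(y)=\theta+m^t_\Pi(y-\theta)$, its error is the sum of
$$
e_0=m^t_\Pi(S+t^{-1/2}W)-S,\qquad
e_1=m^t_{\Pi'}(Y+S)-m^t_{\Pi+\theta}(Y+S).
$$

Condition on the pair and on $t$. The posterior mean estimates $\langle S,v\rangle$ at least as well as $\langle S+t^{-1/2}W,v\rangle$ does. Hence $\mathrm E\langle e_0,v\rangle^2\le\|v\|^2/t$. The integrand in (8.6) is nonincreasing, so $\mathrm E\|e_0\|^2\le2D/t$.

Finally, $Y+S$ has law $Q^t_{\Pi+\theta}$. Averaging over $t$ and the pair, and using (8.7) and (8.9), gives the last bound in (8.8). □

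**Proof of Theorem 4.** Let $F$ be a finite $n^{-1}$-net of $\Theta$, and first suppose that $\theta\in F$. Apply Lemma 3 to two disjoint subsamples of size $n'\le n/3$. This gives independent estimates $\hat\theta,\hat\theta'$ with errors $e=e_0+e_1$ and $e'=e_0'+e_1'$.

Let $\bar Y$ and $Z$ be computed from the remaining observations, and set
$$
T_n=\bar Y(A\hat\theta)+\bar Y(A\hat\theta')-\langle A\hat\theta,\hat\theta'\rangle .
$$
Expanding gives
$$
T_n-q_A(\theta)-Z(2A\theta)=Z(Ae+Ae')-\langle Ae_0,e'\rangle-\langle Ae_1,e_0'\rangle-\langle Ae_1,e_1'\rangle .
$$
Write $D=D(n',J)$. By independence and (8.8), each of the first three terms on the right has second moment $O(D/n'^2)$. The last has absolute mean $O((D/J+1)/n')$. Therefore
$$
T_n=q_A(\theta)+Z(2A\theta)+O_p\Big(\frac{D^{1/2}+D/J}{n'}\Big). \tag{8.10}
$$

For a general $\theta\in\Theta$, choose a net point within distance $1/n$. The two laws of the sample differ by at most $n^{-1/2}$ in total variation. The expression $q_A(\theta)+Z(2A\theta)=2\bar Y(A\theta)-q_A(\theta)$ changes by $O_p(1/n)$. Hence (8.10) holds uniformly over $\Theta$.

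For (i), take $J=\lceil n'^{1/2}\rceil$ and $\eta=c\,n'^{-1/(2p)}$ in the definition of $D$. The entropy assumption gives $D\le o(n')+Cc^2n'$ for every $c>0$, so $D=o(n')$. The remainder in (8.10) is then $o_p(n'^{-1/2})$. Choosing $n'/n\to0$ sufficiently slowly proves (2.2).

For (ii), take $n'=\lfloor n/3\rfloor$ and $J=\lceil n^s\rceil$. Optimizing over $\eta$ gives
$$
D=O\big(\log n+(nJ^{2/p})^{r/(2+r)}\big)=O(n^{2s}),
$$
by the definition of $s$. The remainder in (8.10) is $O_p(n^{s-1})$, and $Z(2A\theta)=O_p(n^{-1/2})$. □
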